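# Individual Rates of Empirical Risk Minimization for Piecewise Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Xu (2024) proved that the universal rate of empirical risk minimization (ERM) on a concept class is $e^{-n}$, $1/n$, $\log(n)/n$ or arbitrarily slow. That rate describes the hardest distribution for the class, along a subsequence of sample sizes. We classify the learning curves themselves, for a fixed target and a fixed distribution, up to constant factors at all large sample sizes. Our results cover piecewise linear models, such as ReLU networks of any fixed architecture, under densities bounded above and below on a finite union of convex semialgebraic sets.

For classification there are exactly four behaviors: exponential, $1/n$, $\log\log(n)/n$ and $\log(n)/n$. A local star number decides which one occurs. For regression, the non-exponential rates are exactly the finite products $n^{-\alpha}(\log n)^{\beta_1}(\log\log n)^{\beta_2}\cdots$ with rational $\alpha\ge1$, rational $\beta_k\ge0$ and $\sum_k\beta_k\le\alpha$. A single quadratic decision boundary is enough to produce a fifth rate in classification.

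## 1 Introduction

Universal learning (Bousquet et al., 2021) studies how the error of a learner decays when the data source stays fixed. Hanneke and Xu (2024) developed this theory for the worst-case ERM and assigned one of four rates to each learnable class.

Their lower bounds use specially constructed discrete distributions and hold for infinitely many $n$. They therefore do not identify the curve of a given problem. For instance, every VC class containing the halfplanes receives the rate $\log(n)/n$, whatever the data. This leaves the following question.

**Question 1.** *Fix a natural model, a target and a natural distribution. What can the learning curve of ERM be?*

Some regularity is needed for a clean answer. For thresholds on $\mathbb N$ with the all-0 target and rapidly decreasing masses, the curve oscillates between $1/n$ and much smaller values.

Let $\mathcal H=\{h_u:u\in U\}$ be a class of functions on $\mathbb R^D$. Fix a target $h^*$, a distribution $P$ and a loss $\ell$ with values in $[0,1]$ and $\ell(y,y)=0$. The *error region* and *error rate* of $u$ are
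$$F_u=\{x:\ell(h_u(x),h^*(x))>0\},\qquad \mathrm{er}(u)=\int\ell(h_u,h^*)\,dP .$$

**Definition 1 (Learning curve).** For $S_n\sim P^n$, the version space is $V_n=\{u:F_u\cap S_n=\emptyset\}$. The learning curve of the worst-case ERM is
$$L(n)=\mathbb E\sup_{u\in V_n}\mathrm{er}(u),\qquad \sup\emptyset=0 .$$

The letters $c,C$ denote positive constants that depend only on the problem and may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants. Relations between functions of $n$ hold for all large $n$.

**Definition 2 (Piecewise convex problem).** A problem is *piecewise convex* if the following hold.

1. $P$ has a density that lies between two positive constants on a bounded set $\Omega$ and vanishes elsewhere.
2. The set $U$ and the family $(F_u)$ are semialgebraic. There are semialgebraic families of open convex *pieces* $E_1(u),\dots,E_m(u)\subseteq F_u\cap\Omega$, possibly empty, that cover $F_u\cap\Omega$ up to a null set.
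3. The function $\mathrm{er}$ is Borel, and $\mathrm{er}\asymp e$ for a semialgebraic function $e:U\to[0,1]$.

Call a family $(h_u)$ *piecewise linear* if there is a finite list of affine functions of $x$ such that $h_u$ is affine wherever their signs are fixed, with all coefficients semialgebraic in $u$. This includes ReLU and max-pooling networks of any fixed architecture, with real or argmax outputs and arbitrary semialgebraic constraints on the weights. It also includes decision trees of fixed size.

**Proposition 1.** *Let $\mathcal H$ and $h^*$ be piecewise linear. Let $P$ satisfy condition 1 on a finite union $\Omega$ of bounded open convex semialgebraic sets. Let $\ell$ be the 0-1 loss or $\min\{1,\|y-y'\|^q\}$ with rational $q>0$. Then the problem is piecewise convex.*

**Remark 1.** Piecewise linear families are closed under composition. Our results therefore also cover data obtained by passing such a $P$ through a ReLU generator, which may have atoms and lower-dimensional parts. They also cover classification by bias-free networks on standard Gaussian inputs, because only the direction of the input matters there.

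### 1.1 Basic examples

In these examples the target is identically zero and $P$ is uniform. Details are in Appendix B.

**Example 1 ($1/n$).** For thresholds on $[0,1]$, $L(n)=1/(n+1)$.

**Example 2 ($\log\log(n)/n$).** For halfplanes on a square, $L(n)\asymp\log\log(n)/n$.

**Example 3 ($\log(n)/n$).** For halfplanes on a disc, $L(n)\asymp\log(n)/n$.

**Example 4 (A fractional power).** For one neuron $\max\{0,w\cdot x+b\}$ with $\|w\|\le1$ on a disc, under the truncated square loss, $L(n)\asymp(\log(n)/n)^{7/3}$.

**Example 5 (A curved boundary).** On $[0,1]^4$, consider the indicators of
$$\{x_0<\tau\}\cup\{x_1x_2<\tau,\ x_3<p\},\qquad \tau,p\in[0,1].$$
Under the 0-1 loss, $L(n)\asymp\log\log\log(n)/n$.

### 1.2 Main results

For classification, the rate is governed by a distribution-dependent analogue of the star number of Hanneke and Yang (2015).

**Definition 3 (Local star number).** For $\varepsilon,\eta\in(0,1)$, let $\mathfrak s(\varepsilon,\eta)$ be the largest number of concepts with error rates in $[\varepsilon,2\varepsilon]$ whose error regions pairwise satisfy $P(F_u\cap F_{u'})\le\eta\varepsilon$.

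Below, "bounded" refers to $\varepsilon\to0$, and "polylogarithmic" means at most a power of $\log(1/\varepsilon)$ for all small $\varepsilon$.

**Theorem 1 (Individual rates for classification).** *For every piecewise convex problem with the 0-1 loss, exactly one of the following cases occurs.*

- *$L(n)\le Ce^{-cn}$. This happens if and only if the positive error rates are bounded away from zero.*
- *$L(n)\asymp1/n$. This happens if and only if there are arbitrarily small positive error rates and $\mathfrak s(\cdot,\eta)$ is bounded for some $\eta$.*
- *$L(n)\asymp\log\log(n)/n$. This happens if and only if $\mathfrak s(\cdot,\eta)$ is unbounded for every $\eta$ and polylogarithmic for some $\eta$.*
- *$L(n)\asymp\log(n)/n$. This happens if and only if $\mathfrak s(\cdot,\eta)$ is polylogarithmic for no $\eta$.*

Finite classes and Examples 1–3 realize all four cases. Example 5 shows that convexity of the pieces cannot be dropped.

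For general losses, write $\log^{(k)}$ for the $k$-fold iterated logarithm.

**Theorem 2 (Individual rates for general losses).** *Consider any piecewise convex problem. If $P(F_u)$ is bounded away from zero on $\{u:\mathrm{er}(u)>0\}$, then $L(n)\le Ce^{-cn}$. Otherwise*
$$L(n)\asymp n^{-\alpha}\prod_{k=1}^{3m}\big(\log^{(k)}n\big)^{\beta_k}$$
*for rational numbers $\alpha\ge1$ and $\beta_k\ge0$ with $\sum_k\beta_k\le\alpha$.*

*Conversely, every finite product with such exponents is the rate of a piecewise linear regression problem with the absolute loss and the uniform distribution on a cube.*

Thus every non-exponential learning curve in this setting follows a power law with a rational exponent, and the list of possible logarithmic corrections is complete.

### 1.3 Related works

**Universal rates.** Besides the papers above, rates of classes have been studied in the agnostic setting (Hanneke and Xu, 2025; Hanneke and Moran, 2026) and for regression (Attias et al., 2024). Recent distribution-free bounds include Kontorovich and Larsen (2026) for halfspaces and Høgsgaard, Larsen and Zou (2026) for interpolation in regression. In these works the lower bound chooses the distribution. In ours it is given.

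**Fixed distributions.** Upper bounds for ERM are known in terms of the disagreement coefficient and local entropy (Giné and Koltchinskii, 2006; Bshouty, Li and Long, 2009; Hanneke, 2016). Matching bounds are known in special cases, such as homogeneous halfspaces under isotropic log-concave laws (Balcan and Long, 2013). The geometry behind Examples 2–4 is the classical theory of empty caps (Bárány and Larman, 1988). We know of no earlier classification covering all piecewise linear models.

**Singular models.** The closest analogue of Theorem 2 is Watanabe's (2009) theory, in which algebraic geometry determines the Bayesian learning curves of analytic models. A $\log\log n$ effect for likelihood ratios goes back to Hartigan (1985). Those results concern noisy data and other estimators.

**Tools.** Lemma 10 adapts the high-degree rule for hitting sets (Erdős and Rado, 1960; Buss and Goldsmith, 1993). Lemma 11 is an elementary fact about logarithmic limit sets (see Alessandrini, 2013). The volume estimate in Lemma 9 is a crude relative of the theorem of Comte, Lion and Rolin (2000). The second moment method and the duality used in Lemma 4 are standard.

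## 2 Technical overview

A piece of volume $t$ can avoid the sample if it has about $e^{nt}$ essentially different positions. The difficulty is that all $m$ pieces must avoid the sample together, and the model couples their positions, their volumes and the error rate.

Rescale so that $\Omega$ lies in the open unit ball $\mathbb B$. Let $\mathcal G$ be the group of invertible affine maps of $\mathbb R^D$, written as $(D+1)\times(D+1)$ matrices. With the operator norm, put
$$v(g)=|\det g|,\qquad \rho(g,g')=\max\{\|g^{-1}g'\|,\|g'^{-1}g\|\}.$$
Then $\log\rho$ is a left-invariant pseudometric. Distances and radii below refer to $\rho$.

**Definition 4 (Frames).** For each nonempty piece, choose semialgebraically a *frame* $g_j(u)\in\mathcal G$ with
$$g_j(u)\mathbb B\subseteq E_j(u)\subseteq g_j(u)(D\mathbb B).$$
Frames exist by John's theorem. Put $v_j(u)=v(g_j(u))$, and $v_j(u)=0$ for an empty piece. Thus $P(E_j(u))\asymp v_j(u)$.

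**Definition 5 (Cells).** Fix a maximal subset of $\mathcal G$ with pairwise distances greater than $2$. Partition $\mathcal G$ into *cells* by assigning each element to a point of this subset within distance $2$. For a cell $\kappa$, let $v(\kappa)$ be the value of $v$ at that point. Let $N(W)$ be the number of cells meeting $W\subseteq\mathcal G$.

**Lemma 1 (Geometry of cells).**

(a) *A ball of radius $R\ge2$ meets at most $R^C$ cells. If $\rho(g,g')\le4$, then $v(g)\asymp v(g')$. The frames with $v\ge\varepsilon$ lie in at most $(2/\varepsilon)^C$ cells.*

(b) *For each cell $\kappa$ there are at most $C$ sets, called its cores, of probability at least $cv(\kappa)$, such that every piece with frame in $\kappa$ contains one of them. Hence some $u\in V_n$ has a frame in $\kappa$ with probability at most $Ce^{-cnv(\kappa)}$.*

(c) *Pieces $E,E'$ with frames $g,g'$ satisfy $P(E\cap E')\le C\max\{v(g),v(g')\}/\rho(g,g')$.*

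Parts (a) and (b) give
$$\mathbb P\big(\exists u\in V_n:\ P(F_u)\ge\varepsilon\big)\le(2/\varepsilon)^Ce^{-cn\varepsilon}.\tag{1}$$
In particular $L(n)\lesssim\log(n)/n$, and the exponential bounds in both theorems follow.

For lower bounds we use the second moment inequality. If $\nu$ is a finitely supported probability measure on $U$ and $u,u'\sim\nu$ are independent, then
$$\mathbb P(V_n\cap\operatorname{supp}\nu\ne\emptyset)\ge\Big(\mathbb E\,e^{2nP(F_u\cap F_{u'})}\Big)^{-1}-e^{-n/4}.\tag{2}$$

**Definition 6 (Free triples).** Let $J\subseteq[m]$, $s>0$, $t\in(0,\infty)^m$ and $y\in[1,\infty)^J$. The triple $(s,t,y)$ is *$J$-free* if, for all sets $W_j\subseteq\mathcal G$ with $N(W_j)\le e^{y_j}$, there is $u$ such that

- $e(u)\ge s$ and $v_j(u)\le t_j$ for all $j\in[m]$;
- $E_j(u)\ne\emptyset$ and $g_j(u)\notin W_j$ for all $j\in J$.

Let $\sigma_J(t,y)$ be the supremum of such $s$, or $0$ if there is none.

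A *row* is a vector $(\lambda,\mu,\mu')\in\mathbb Q_{\ge0}^m\times\mathbb Q_{\ge0}^J\times\mathbb Q_{\ge0}^J$. A *$J$-system* $\mathcal A$ is a nonempty finite set of rows. It defines the function
$$G_{\mathcal A}(t,y)=\min_{(\lambda,\mu,\mu')\in\mathcal A}\ \prod_{j=1}^m t_j^{\lambda_j}\cdot\exp\Big(-\sum_{j\in J}(\mu_jy_j+\mu'_je^{y_j})\Big).$$

Both theorems rest on the following formula.

**Proposition 2.** *There are a constant $C_0$ and, for each $J$, a finite and possibly empty collection of $J$-systems with the following property. Put $G_J=\max_{\mathcal A}G_{\mathcal A}$, where $\max\emptyset=0$. Whenever $\max_jt_j\le1/C_0$ and $y\in[1,\infty)^J$,*
$$\sigma_J(t,C_0y)\lesssim G_J(t,y),\qquad G_J(t,C_0y)\lesssim\sigma_J(t,y).$$

From now on, "system" means a member of these collections.

*Proof sketch of Theorems 1 and 2.* Freeness quantifies over arbitrary sets and counts cells, so it is not a semialgebraic condition. We show that the sets $W_j$ can be taken from one semialgebraic family. On such a family, $\log N$ is comparable to $\log a+\log\log b$ for semialgebraic $a$ and $b$. Freeness is then approximated by a monotone semialgebraic condition, which is polyhedral in logarithmic coordinates. This gives Proposition 2. Theorem 1 follows by inspecting the rows, and Theorem 2 by optimizing over them with $t_j\approx y_j/n$.

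Sections 3 and 4 derive the theorems from lemmas. All omitted proofs are in Appendix C.

## 3 Exact rates for classification

In this section $\mathrm{er}(u)=P(F_u)$.

**Lemma 2 (Upper bound).** *For each $\eta$ there are $c_\eta,C_\eta>0$ such that*
$$\mathbb P\big(\exists u\in V_n:\ \mathrm{er}(u)\in[\varepsilon,2\varepsilon]\big)\le C_\eta\,\mathfrak s(\varepsilon,\eta)\,e^{-c_\eta n\varepsilon}.$$

**Lemma 3 (Two gaps).** *Suppose that $\mathfrak s(\cdot,\eta)$ is unbounded for every $\eta$. Then for every small $s$ there are $k\ge(\log(1/s))^c$ concepts with error rates in $[cs,Cs]$ whose error regions pairwise overlap in probability at most $s/k$. If $\mathfrak s(\cdot,\eta)$ is polylogarithmic for no $\eta$, the same holds with $k\ge s^{-c}$.*

*Proof of Theorem 1.* The four conditions are exhaustive and mutually exclusive, so it suffices to prove the stated rate under each. The exponential case and the upper bound $\log(n)/n$ follow from (1).

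In the second and third cases, put $\psi=1$ and $\psi=\log\log n$ respectively. For some $\eta$ and $\varepsilon_0$, we have $\mathfrak s(\varepsilon,\eta)\le e^{C\psi}$ for $1/n\le\varepsilon\le\varepsilon_0$. Apply Lemma 2 at $\varepsilon=2^iK\psi/n$, and use (1) above $\varepsilon_0$. For a large constant $K$,
$$L(n)\lesssim\frac{K\psi}{n}\Big(1+\sum_{i\ge0}2^ie^{C\psi-c_\eta2^iK\psi}\Big)+e^{-cn}\lesssim\frac\psi n .$$

In the second case, the range of $e$ is semialgebraic and accumulates at $0$, so it contains an interval $(0,\varepsilon_1)$. A concept with $e(u)=1/n$ lies in $V_n$ with probability bounded below. Hence $L(n)\gtrsim1/n$.

In the last two cases, put $\psi=\log\log n$ and $\psi=\log n$ respectively. Lemma 3 with $s=\delta\psi/n$ gives $k\ge e^{c\psi}$ concepts. For the uniform measure on them, the expectation in (2) is at most
$$e^{2\delta\psi/k}+e^{2C\delta\psi}/k .$$
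This tends to $1$ if $\delta$ is a small constant. Hence $L(n)\gtrsim\psi/n$. ∎

## 4 Exact rates for general losses

Assume that $P(F_u)$ takes arbitrarily small values on $\{e>0\}$. Then $\sigma_\emptyset>0$, so at least one system exists.

### 4.1 Spread measures

Put $U_s=\{u:e(u)\ge s\}$ and $\pi_n(s)=\mathbb P(V_n\cap U_s\ne\emptyset)$. In the next definition $n$ may be real.

**Definition 7.** A finitely supported probability measure $\nu$ on $U$ is *$n$-spread* if
$$\nu\{u:g_j(u)\in\kappa\}\le e^{1-nv(\kappa)}\quad\text{for all }j\text{ and all cells }\kappa .$$
An *$n$-cover* of $U_s$ is a set $W\subseteq\{g:nv(g)\ge1\}$ that contains a frame of every $u\in U_s$ and satisfies $N(W\cap\{nv\le x\})\le e^x$ for all $x\ge1$.

**Lemma 4.** *For all large $n$ and all $s$, each of the following statements at $n$ implies the other two at $Cn$:*

1. *$\pi_{\lceil n\rceil}(s)\le1/2$;*
2. *$U_s$ carries no $n$-spread measure;*
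3. *$U_s$ has an $n$-cover.*

It therefore suffices to estimate
$$\Lambda(n)=\sup\{s:U_s\text{ carries an }n\text{-spread measure}\}.$$

### 4.2 Levels

Write $\omega_0=n$, $\omega_k=\log^{(k)}n$ and $\omega_\infty=1$.

An *assignment* for a $J$-system is a vector of *levels* $\mathbf k\in\{1,2,\dots,\infty\}^m$ with $k_j=\infty$ for $j\notin J$. The *value* of a row is $\prod_j(\omega_{k_j}/n)^{\lambda_j}$. Let $M_{\mathbf k}(n)$ be the smallest row value. It is attained by one fixed row for large $n$.

The *slack* of a row is the logarithm of the ratio of its value to $M_{\mathbf k}$. It is a rational combination of $\omega_1$ and the $\omega_{k_j+1}$, with coefficients bounded independently of $\mathbf k$.

An index $j$ of finite level is *blocked* if some row has

- $\mu_j>0$ and slack $o(\omega_{k_j})$, or
- $\mu'_j>0$ and slack $o(\omega_{k_j-1})$.

An assignment is *admissible* if no index is blocked. The all-$\infty$ assignment is always admissible.

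**Lemma 5.** *Among the functions $M_{\mathbf k}$, over all systems and admissible assignments, there is an eventually largest one, $M$. It comes from an assignment whose finite levels are at most $3m$.*

**Lemma 6 (Lower bound).** $\Lambda(n)\gtrsim M(n)$.

**Lemma 7 (Upper bound).** *For every fixed $r\ge2$, $\Lambda(n)\lesssim\omega_r^C\,M(n)$.*

The remaining factor is removed by a definability argument in the real exponential field $\mathbb R_{\exp}$.

**Lemma 8.** *There is a function $\Phi$, definable in $\mathbb R_{\exp}$, with $\Lambda(Cn)\le\Phi(n)\le\Lambda(n/C)$ for large $n$.*

*Proof of Theorem 2.* We have $M(Cn)\asymp M(n)$. By Lemmas 7 and 8, the definable function $\Phi/M$ is eventually smaller than each iterated logarithm. By Fact 3 in Appendix A it is bounded. Together with Lemmas 6 and 8, this gives $\Lambda\asymp M$. Lemma 4 now yields
$$\pi_n(cM(n))>\tfrac12,\qquad \pi_n(CM(n))\le\tfrac12 .$$
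The first inequality gives $L\gtrsim M$.

Write $M=\prod_j(\omega_{k_j}/n)^{\lambda_j}$ and $\alpha=\sum_j\lambda_j$. For an integer $i\le\sqrt n$, split the sample into $i$ independent blocks of size $\lfloor n/i\rfloor$. Since $M(\lfloor n/i\rfloor)\lesssim i^\alpha M(n)$, the second inequality gives $\pi_n(Ci^\alpha M(n))\le2^{-i}$. Summing over $i$,
$$L(n)\lesssim M(n)+2^{-\lfloor\sqrt n\rfloor}\lesssim M(n).$$

Set $\beta_k=\sum_{j:k_j=k}\lambda_j$. These numbers are rational and nonnegative, with sum at most $\alpha$. The bound $L(n)\lesssim\log(n)/n$ forces $\alpha\ge1$. The converse is proved in Appendix B.2. ∎

## 5 Conclusion and Future Directions

We have determined all individual rates of the worst-case ERM for piecewise convex problems. The constants, and the sample size at which the estimates begin, depend on the problem. We have not shown that $L(n)/M(n)$ converges. We also leave open the case of general semialgebraic models, for which Example 5 shows that the answer changes in classification. Gaussian inputs to networks with biases, and specific rules such as minimum-norm interpolation, are further natural cases.

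## A Preliminaries

"Definable" means first-order definable, with real parameters, in either the real field or $\mathbb R_{\exp}$. In the real field, the definable sets are the semialgebraic sets. Both structures are o-minimal, the second by Wilkie (1996). We use three published facts.

**Fact 1** (John, 1948). Every nonempty bounded open convex set $E\subseteq\mathbb R^D$ satisfies $g\mathbb B\subseteq E\subseteq g(D\mathbb B)$ for some $g\in\mathcal G$.

**Fact 2** (van den Dries, 1998, Chapters 3 and 6). A definable family of nonempty sets has a definable choice function. The members of a definable family split into a bounded number of connected sets, each ranging over a definable family. A definable function of one variable is eventually continuous and monotone.

**Fact 3** (van den Dries and Miller, 1994). Every function of one variable definable in $\mathbb R_{\exp}$ is eventually bounded by an iterated exponential. Applying this to the inverse function, a definable function tending to infinity eventually exceeds some iterated logarithm.

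The events considered in this paper are projections of Borel sets, hence universally measurable.

## B Detailed examples

### B.1 Examples 2–4

*Example 2.* After reflections, a cap of the unit square is $\{w_1x_1+w_2x_2<b\}$ with $w_1,w_2\ge0$. Put $p_i=\min\{1,b/w_i\}$. The cap lies in $[0,p_1]\times[0,p_2]$ and contains $[0,p_1/2)\times[0,p_2/2)$. So each cap of area in $[\varepsilon,2\varepsilon]$ contains one of $O(\log(1/\varepsilon))$ dyadic corner rectangles of area at least $\varepsilon/16$. Hence $\mathfrak s(\varepsilon,\eta)\lesssim\log(1/\varepsilon)$ for $\eta<1/16$.

The corner triangles with legs $K^{-i}$ and $2\varepsilon K^i$ have area $\varepsilon$ and pairwise overlaps at most $2\varepsilon/K$. So $\mathfrak s(\cdot,\eta)$ is unbounded for every $\eta$, and Theorem 1 applies.

*Examples 3 and 4.* A disc has $\gtrsim\varepsilon^{-1/3}$ disjoint caps of area $\varepsilon$, which gives Example 3. A neuron that is active on a cap of depth $\tau$ has $P(F_u)\asymp\tau^{3/2}$ and error rate $\asymp\|w\|^2\tau^{7/2}$. Hence $L(n)\asymp\mathbb EA^{7/3}$, where $A$ is the largest area of an empty cap. Inequality (1) gives the upper bound. Example 3 and Jensen's inequality give the lower bound.

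### B.2 Example 5 and the converse in Theorem 2

Take $n$ uniform points in $[0,1]^2$ and $\varphi\in(0,1]$. Let $A(\varphi)$ be the largest area of an empty rectangle $[0,a)\times[0,p)$ with $a\le\varphi$. We claim that
$$\mathbb P(nA(\varphi)>x)\lesssim\log(e+n\varphi)\,e^{-x/2}\quad(x\ge1),\tag{3}$$
$$\mathbb P\big(nA(\varphi)\ge c\log\log(n\varphi)\big)\ge\tfrac12\quad(n\varphi\text{ large}).\tag{4}$$

For (3), such a rectangle of area greater than $x/n$ contains one of $O(\log(e+n\varphi))$ rectangles of width $\varphi2^{-i}$ and area $x/(2n)$. For (4), let $k=\lfloor\sqrt{\log(n\varphi)}\rfloor$. Apply (2) to the $k$ rectangles of widths $\varphi k^{-i}$, $1\le i\le k$, and area $s=\log(k)/(4n)$. Their pairwise overlaps are at most $s/k$.

*Example 5.* The distribution function of $x_1x_2$ is $\varphi(\tau)=\tau\log(e/\tau)$, so $\varphi(x_1x_2)$ is uniform. Let $\tau_n$ be the least sampled value of $x_0$. Then $L(n)\asymp\mathbb E[\tau_n+A(\varphi(\tau_n))]$, with $A(\cdot)$ independent of $\tau_n$. The variable $n\varphi(\tau_n)$ has mean $O(\log n)$ and is $\gtrsim\log n$ with probability bounded below. Now (3), (4) and Jensen's inequality give the rate.

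*The converse.* On disjoint groups of coordinates of a cube, define *chains* of sets as follows.

- A chain of level $\infty$ is an interval $[0,a)$.
- A chain of level $1$ is an arbitrary subinterval of $[0,1]$.
- A chain of level $2$ is a rectangle $[0,a)\times[0,p)$.
- For $k\ge1$, a chain of level $k+2$ is a chain of level $k$ followed by such a rectangle on two new coordinates, with $a$ at most the volume of the preceding set.

Let $A_k$ be the largest volume of the last set among chains of level $k$ that avoid the sample. Then $nA_k/\omega_k$ has bounded moments of all orders, and exceeds a positive constant with probability bounded below. For $k=\infty$ and $k=1$, these are the usual estimates for the minimum and the largest spacing. The other cases follow by induction from (3) and (4), since $A_2=A(1)$, $A_{k+2}=A(A_k)$, and $\log\log(e+\omega x)\le\log\log(e+\omega)+x$.

Given the exponents, put $\beta_\infty=\alpha-\sum_k\beta_k$. Let $u$ specify one chain for each level $k$ with $\beta_k>0$. Let $T_u$ be the union of the cylinders over all their sets. Let $w_k$ be the last volume in the chain of level $k$, and let $w$ be the largest volume of any of the sets. Restrict to $w>0$, take $h^*=0$, and put
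$$h_u=w^{-1}\prod_kw_k^{\beta_k}\cdot\mathbf 1_{T_u}.$$
This family is piecewise linear, and its values lie in $[0,1]$ because $\alpha\ge1$. Its absolute error is $\asymp\prod_kw_k^{\beta_k}$. By independence,
$$L(n)\asymp\prod_k\mathbb EA_k^{\beta_k}\asymp n^{-\alpha}\prod_k\omega_k^{\beta_k}.\qquad∎$$

## C Proofs

### C.1 Basic estimates

*Proof of Proposition 1.* Merge the lists of affine functions for $h_u$ and $h^*$. Add the coordinates of all the affine expressions for $h_u-h^*$. On each set of fixed signs, $h_u-h^*$ is then affine and vanishes either everywhere or nowhere. Intersect the sets of the second kind with the convex parts of $\Omega$ and take interiors. These are the pieces.

By Fact 1, the volume of a piece $E$ is comparable to the determinant of its frame. After normalizing by the frame, equivalence of norms on the space of affine maps $f$ shows that $\|f\|\ge c\sup_E\|f\|$ on a fixed fraction of $E$. Hence
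$$\int_E\min\{1,\|f\|^q\}\asymp\operatorname{vol}(E)\min\{1,\sup\nolimits_E\|f\|^q\}.$$
Summing over the pieces and rescaling gives a semialgebraic $e$ for either loss. ∎

*Proof of Lemma 1.* Write $g(x)=Qx+z$. The measure $d\mathfrak m=|\det Q|^{-D-1}dQ\,dz$ is left-invariant. The measure of a ball of radius $R$ is independent of its center, positive for $R>1$, and at most $R^C$ for $R\ge2$.

(a) Balls of radius $\sqrt2$ about the points of the maximal subset are disjoint, which gives the first claim. The second follows from $|\det g|\le\|g\|^{D+1}$. A frame satisfies $g\mathbb B\subseteq\mathbb B$, so $\|Q\|,\|z\|\le1$ and $\|Q^{-1}\|\le1/v(g)$. Thus $\rho(\mathrm{id},g)\le C/v(g)$, which gives the third.

Let $W^+$ be the set of points within distance $2$ of some point of $W$. It is covered by $N(W)$ balls of radius $4$, and it contains $N(W)$ balls of radius $2$ with bounded overlap. Hence
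$$N(W)\asymp\mathfrak m(W^+).\tag{5}$$

(b) Let $g_0$ be the point defining the cell of $g$. Then $g_0^{-1}g\mathbb B$ contains a Euclidean ball of radius $1/2$ whose center has norm at most $2$. It therefore contains one of a fixed finite set of balls of radius $1/4$. The cores are those images of these balls under $g_0$ that lie in $\Omega$.

(c) Suppose $\operatorname{vol}(E\cap E')=\theta\max\{v(g),v(g')\}>0$, so that $\theta\le C$. Write $g^{-1}g'(x)=Qx+z$. The set $g^{-1}(E\cap E')$ has volume at least $\theta$. It lies in $D\mathbb B$ and in a slab of width $2D/\|Q^{-1}\|$. Hence $\|Q^{-1}\|\le C/\theta$, and by symmetry $\|Q\|\le C/\theta$. Since the pieces intersect, $\|z\|\le D+D\|Q\|$. So $\|g^{-1}g'\|\le C/\theta$, and symmetrically $\|g'^{-1}g\|\le C/\theta$. ∎

*Proof of (2).* Draw a Poisson number of points with mean $2n$, and put
$$Y=\sum_u\nu(u)\,e^{2nP(F_u)}\mathbf 1\{\text{no point falls in }F_u\}.$$
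Then $\mathbb EY=1$ and $\mathbb EY^2=\mathbb Ee^{2nP(F_u\cap F_{u'})}$. By Cauchy–Schwarz, $\mathbb P(Y>0)\ge1/\mathbb EY^2$. Fewer than $n$ points are drawn with probability at most $e^{-n/4}$. ∎

### C.2 Proof of Proposition 2

**Lemma 9 (Counting cells).** *For every definable family of sets $W\subseteq\mathcal G$, there are a constant $C$ and definable functions $a(W),b(W)\in[1,\infty]$ of the parameter such that, for all $y\ge1$,*
$$N(W)\le e^y\ \Rightarrow\ \max\{a(W),\log b(W)\}\le e^{Cy},$$
$$\max\{a(W),\log b(W)\}\le e^y\ \Rightarrow\ N(W)\le e^{Cy}.$$

*Proof.* We first approximate Euclidean volume. For a bounded definable $Y\subseteq\mathbb R$, let $f(Y)$ be its length. For $Y\subseteq\mathbb R^d$, let $Y_t\subseteq\mathbb R^{d-1}$ be the set of points whose fiber has length at least $t$, and put $f(Y)=\sup_{t>0}tf(Y_t)$. By Fact 2, $f$ is definable in families. If $Y\subseteq[-1/\delta,1/\delta]^d$ with $\delta\le1/2$, then
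$$f(Y)\le\operatorname{vol}Y\le C_d\log^d(1/\delta)\,(f(Y)+\delta).\tag{6}$$
Both inequalities follow by induction from $\operatorname{vol}Y=\int_0^{2/\delta}\operatorname{vol}Y_t\,dt$. For the second, the range $t\le\delta^d$ contributes at most $2^d\delta$. On the remaining range, use the induction hypothesis with $\delta^2$ and the bound $f(Y_t)\le f(Y)/t$.

By Fact 2, we may assume that $W$ is connected, and then take maxima over the parts. Put $a=b=1$ if $W$ is empty. Put $a=b=\infty$ if $W$ is unbounded, in which case $N(W)=\infty$.

Otherwise let $b(W)=\sup_{g,g'\in W}\rho(g,g')$. For $g\in W$, the function $\log\rho(g,\cdot)$ maps $W$ onto an interval and varies by at most $\log4$ on each cell. Hence $\log b(W)\le N(W)\log4$.

Choose $g_0\in W$ definably. Let $Y$ be the region under the graph of the density of $\mathfrak m$ over $g_0^{-1}W^+$. Its coordinates are bounded by $(2b(W))^C$, and its volume is $\mathfrak m(W^+)$. Put $a(W)=1+f(Y)$. By (5) and (6),
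$$a(W)\lesssim N(W)\lesssim a(W)\log^C(2b(W)).$$
Both implications follow. ∎

A tuple $(W_1,\dots,W_p)$ *hits* $Z\subseteq\mathcal G^p$ if every $(g_1,\dots,g_p)\in Z$ has $g_j\in W_j$ for some $j$. For $p=0$ this means that $Z$ is empty.

We measure the size of hitting sets by *gauges* $y:\mathcal G\to[1,\infty)$, in one of two settings.

- (S) Gauges are constant, and "definable" means semialgebraic.
- (E) Gauges have the form $y(g)=\max\{1,nv(g)\}$, and "definable" refers to $\mathbb R_{\exp}$.

In both settings, $y(g)\asymp y(g')$ when $\rho(g,g')\le4$. For $A\ge1$, call $W$ *$A$-small* for the gauge $y$ if $N(W\cap\{y\le x\})\le e^{Ax}$ for all $x\ge1$. A tuple is $A$-small if each entry is $A$-small for its own gauge.

For each definable family and each $A$, Lemma 9 provides a definable *$A$-test*. Every $A$-small member passes it, and every member that passes is $A'$-small for a constant $A'$. In (E), the test requires $\max\{a,\log b\}\le e^{CAx}$ for all the sets $W\cap\{y\le x\}$, $x\ge1$. In (S), it requires $a(W)\le e^{CAy}$ and $b(W)\le\exp(e^{CAy})$. There we treat the two thresholds as additional real parameters, so the test is semialgebraic.

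**Lemma 10 (Definable hitting sets).** *In either setting, fix a definable family of sets $Z\subseteq\mathcal G^p$ and $A\ge1$. There are $A^*$ and a definable family $\mathcal W$ with the following property. For all gauges $y_1,\dots,y_p$, every member $Z$ with an $A$-small hitting tuple has an $A^*$-small hitting tuple with entries in $\mathcal W$.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Split $Z$ according to the first index minimizing $y_j(g_j)$. It suffices to treat each part and take unions. So assume that $y_1(g_1)\le y_j(g_j)$ on $Z$ for all $j$.

For $g\in\mathcal G$, put
$$Z^g=\{(g_2,\dots,g_p):\ (g_1,\dots,g_p)\in Z\text{ for some }g_1\text{ with }\rho(g,g_1)\le4\}.$$
The induction hypothesis for this family and $A$ gives $A_1$ and $\mathcal W_1$. Call $g$ *light* if $Z^g$ is hit by a tuple from $\mathcal W_1$ whose entries pass the $A_1$-test. Such a tuple is $A_2$-small for a constant $A_2$.

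Let $H$ be the set of points that are not light. Let $Z'$ be the projection of $\{z\in Z:g_1\text{ is light}\}$ to the coordinates $2,\dots,p$. Both range over definable families.

Now let $(W_1,\dots,W_p)$ be an $A$-small hitting tuple of $Z$.

*The set $H$ is small.* If no point of $W_1$ is within distance $4$ of $g$, then $(W_2,\dots,W_p)$ hits $Z^g$, so $g$ is light. Thus $H$ lies within distance $4$ of $W_1$. By Lemma 1(a), it is $CA$-small.

*The set $Z'$ has a small hitting tuple.* For each cell $\kappa$ containing a light point of $W_1$, choose one such point $g_\kappa$ and an $A_2$-small hitting tuple $(W^\kappa_j)_{j\ge2}$ of $Z^{g_\kappa}$. On $Z^{g_\kappa}$ we have $y_j(g_j)\ge y_1(g_\kappa)/C$, so we may delete from $W_j^\kappa$ all points that violate this inequality. The sets
$$W_j\cup\bigcup\nolimits_\kappa W_j^\kappa,\qquad j\ge2,$$
hit $Z'$, because cells have diameter at most $4$. A cell $\kappa$ contributes to $\{y_j\le x\}$ only if $y_1(g_\kappa)\le Cx$, and there are at most $e^{ACx}$ such cells. So this tuple is $A_3$-small for a constant $A_3$.

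Apply the induction hypothesis to the family of sets $Z'$ and $A_3$. The resulting tuple, together with $H$, hits $Z$. ∎

**Lemma 11 (Monotone semialgebraic sets).** *Let $\mathcal S\subseteq(0,\infty)^p$ be semialgebraic and closed under decreasing coordinates. There are $\Delta>0$ and finitely many cones, each defined by finitely many inequalities $\langle w,x\rangle\le0$ with $w\in\mathbb Q_{\ge0}^p$, whose union $\mathcal K$ satisfies*
$$\log\mathcal S-\Delta\mathbf 1\subseteq\mathcal K,\qquad \mathcal K-\Delta\mathbf 1\subseteq\log\mathcal S .$$

*Proof.* Describe $\mathcal S$ by the signs of finitely many polynomials. Consider the hyperplanes $\langle\gamma-\gamma',x\rangle=0$, where $\gamma\ne\gamma'$ are exponent vectors of their monomials. Call $x$ *deep* if it is at distance at least $\Delta_0$ from all of them. For large $\Delta_0$, each polynomial at $e^x$ then has the sign of its dominant term. So the deep points of a chamber either all lie in $\log\mathcal S$ or all lie outside it. Call a chamber *good* in the first case.

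For each good chamber $K$, take the cone $\overline K-\mathbb R_{\ge0}^p$. It is rational, polyhedral and closed downward, so it has the required form. Fix a deep point $w_K\in K$. Choose $\Delta\ge\max_K\|w_K\|_\infty$ so large that every cube of side $\Delta$ contains a deep point.

If $x\in\log\mathcal S$, a deep point of $[x-\Delta\mathbf 1,x]$ lies in a good chamber. This gives the first inclusion. If $x\le x'\in\overline K$ with $K$ good, then $x'+w_K$ is a deep point of $K$ and dominates $x-\Delta\mathbf 1$. This gives the second. ∎

*Proof of Proposition 2.* Fix $J$. Let $Z(s,t)$ be the set of tuples $(g_j(u))_{j\in J}$ over all $u$ with $e(u)\ge s$, $v_j(u)\le t_j$ for all $j$, and $E_j(u)\ne\emptyset$ for $j\in J$. A triple $(s,t,y)$ is $J$-free exactly when $Z(s,t)$ has no $1$-small hitting tuple for the constant gauges $y_j$.

Take $\mathcal W$ from Lemma 10 in setting (S), with $A=1$. Let $\mathcal S$ be the set of vectors $(s,1/t,\bar a,\bar b)$ for which $Z(s,t)$ has no hitting tuple from $\mathcal W$ with $a(W_j)\le\bar a_j$ and $b(W_j)\le\bar b_j$. Operations on vectors are coordinatewise. The set $\mathcal S$ is semialgebraic and closed downward. Put
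$$x(s,t,y)=(\log s,\ \log(1/t),\ y,\ e^y).$$
Lemmas 9 and 10 give, for $y\ge\mathbf 1$,
$$(s,t,Cy)\text{ is free}\ \Rightarrow\ x(s,t,y)\in\log\mathcal S,$$
$$x(s,t,Cy)\in\log\mathcal S\ \Rightarrow\ (s,t,y)\text{ is free}.$$

Apply Lemma 11. A shift by $\Delta$ in the last two groups of coordinates is absorbed by enlarging the constant in front of $y$. So for large $C_0$,
$$(s,t,C_0y)\text{ is free}\ \Rightarrow\ x(e^{-\Delta}s,e^\Delta t,y)\in\mathcal K,\tag{7}$$
$$x(s,t,C_0y)\in\mathcal K\ \Rightarrow\ (e^{-\Delta}s,e^\Delta t,y)\text{ is free}.\tag{8}$$

For $\max_jt_j\le1/C_0$, all coordinates of these vectors except the first are positive. We may therefore discard every cone that has a nonzero inequality not involving $\log s$. Each remaining cone has at least one nonzero inequality, by (8) and $e\le1$. Normalize the coefficient of $\log s$ to be $1$. Membership of $x(s,t,y)$ in such a cone then says exactly that $s\le G_{\mathcal A}(t,y)$ for a $J$-system $\mathcal A$.

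Rescaling $t$ by a constant changes $G_{\mathcal A}$ by a bounded factor. So (7) and (8) give the two claimed inequalities. ∎

### C.3 Omitted proofs in Section 3

*Proof of Lemma 2.* We may assume that $\mathfrak s(\varepsilon,\eta)$ is finite. Take a maximal family as in Definition 3. Every $u$ with error rate in $[\varepsilon,2\varepsilon]$ overlaps some member in probability greater than $\eta\varepsilon$. Hence a piece of $u$ overlaps a piece of that member in probability at least $\eta\varepsilon/m^2$.

This piece of $u$ has $v\ge c\eta\varepsilon$. By Lemma 1(c), the two frames are within distance $C/\eta$. So the frame lies in a fixed set of at most $C_\eta\mathfrak s(\varepsilon,\eta)$ cells, each with $v(\kappa)\ge c_\eta\varepsilon$. Apply Lemma 1(b) and a union bound. ∎

*Proof of Lemma 3.* Put $\chi(\varepsilon)=1$ under the first hypothesis and $\chi(\varepsilon)=\log\log(1/\varepsilon)$ under the second. In both cases, for every $\eta$,
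$$\limsup_{\varepsilon\to0}\frac{\log\mathfrak s(\varepsilon,\eta)}{\chi(\varepsilon)}=\infty .$$

Fix a large $R$ and put $\eta=c/R$ with $c$ small. In a family as in Definition 3, at least a $2^{-m}$ fraction of the members have the same set $J=\{j:v_j(u)\ge\varepsilon/R\}$. For $j\in J$, at most $C$ of these members have their $j$-th frame in a given cell, because no two can share a core. So for arbitrarily small $\varepsilon$, the triple $(c\varepsilon,t,C_0y)$ is $J$-free, where
$$t_j=C\varepsilon\ \ (j\in J),\qquad t_j=\varepsilon/R\ \ (j\notin J),\qquad y_j=R\chi(\varepsilon).$$

By Proposition 2, $\varepsilon\lesssim G_{\mathcal A}(t,y)$ for some $J$-system, with a constant independent of $R$. There are finitely many pairs $(J,\mathcal A)$. One pair therefore works for arbitrarily large $R$ and, for each such $R$, for arbitrarily small $\varepsilon$. Write $|\cdot|$ for the sum of the coordinates. Each row of this system satisfies
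$$(|\lambda|-1)\log\frac1\varepsilon+\sum_{j\notin J}\lambda_j\log R+|\mu|R\chi(\varepsilon)+|\mu'|e^{R\chi(\varepsilon)}\le C .$$
It follows that:

- every row has $|\lambda|\le1$;
- a row with $|\lambda|=1$ has $\mu=\mu'=0$ and $\lambda_j=0$ for $j\notin J$;
- under the second hypothesis, every row has $\mu'=0$.

Now let $s$ be any small number, and let $\delta$ be a small constant. Put $t_j=s$ for $j\in J$ and $t_j=s^{1+\delta}$ otherwise. Let all $y_j$ equal $y_*$, where $y_*=\delta\log\log(1/s)$ in the first case and $y_*=\delta\log(1/s)$ in the second. The three properties give $G_{\mathcal A}(t,C_0y)\ge s$. By Proposition 2, $(cs,t,y)$ is $J$-free.

Put $k=\lfloor e^{c'y_*}\rfloor$ with $c'$ small. Choose $k$ concepts successively. At each step, forbid in every coordinate all points within distance $k^2$ of a frame $g_j$, $j\in J$, of an earlier concept. These points meet at most $mk\cdot k^{2C}\le e^{y_*}$ cells, so freeness allows the next choice.

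The chosen concepts have error rates in $[cs,Cs]$. By Lemma 1(c), their pairwise overlaps are at most $C(s/k^2+s^{1+\delta})\le s/k$. ∎

### C.4 Omitted proofs in Section 4

*Proof of Lemma 4.* All three statements persist when $n$ increases, so it suffices to prove a cycle of implications.

*Statement 2 implies statement 3.* We may assume $U_s\ne\emptyset$. Only cells with $nv(\kappa)>1$ constrain a spread measure, and finitely many of them contain frames. If no spread measure exists, linear programming duality gives weights $w(j,\kappa)\ge0$ on these cells such that, for every $u\in U_s$,
$$\sum_{j,\kappa}w(j,\kappa)\mathbf 1\{g_j(u)\in\kappa\}>w_0:=\sum_{j,\kappa}w(j,\kappa)e^{1-nv(\kappa)}.$$
Let $W$ be the union of the cells with $w(j,\kappa)>w_0/m$ for some $j$. It contains a frame of every $u\in U_s$, and $\sum_{\kappa\subseteq W}e^{-nv(\kappa)}\le m$. Thus $W$ has at most $me^x$ cells with $nv(\kappa)\le x$, and none with $nv(\kappa)\le1$. So it is a $Cn$-cover.

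*Statement 3 implies statement 1.* For $i\ge1$, at most $e^{i+1}$ cells meet $W\cap\{i\le nv<i+1\}$. By Lemma 1(b), for a large constant $K$,
$$\pi_{\lceil Kn\rceil}(s)\le\sum_{i\ge1}Ce^{i+1-cKi}\le\tfrac12 .$$

*Statement 1 implies statement 2.* We prove the contrapositive. Let $\nu$ be $n$-spread on $U_s$, and draw $u,u'\sim\nu$ independently. Fix $i,j$ and put
$$\xi=nP(E_i(u)\cap E_j(u')),\qquad y=n\max\{v_i(u),v_j(u')\}.$$
By Lemma 1(c), $\xi\le C_1y/\rho$, where $\rho$ is the distance between the two frames. If $\xi\ge C_1x$ for an integer $x\ge1$, then $y\ge x$ and $\rho\le y$.

Consider the event that $y\in[l,l+1)$, that $\rho\le l+1$, and that the maximum in $y$ is attained by $u$. Given $u'$, it confines $g_i(u)$ to $(l+1)^C$ cells, each of probability at most $e^{1-cl}$. The case of $u'$ is symmetric. Summing over $l\ge x$ gives $\mathbb P(\xi\ge C_1x)\le Ce^{-cx}$.

Hölder's inequality over the $m^2$ pairs $(i,j)$ now gives $\mathbb Ee^{\delta nP(F_u\cap F_{u'})}\le4/3$ for a small constant $\delta$. By (2), $\pi_{\lfloor\delta n/2\rfloor}(s)>1/2$ for large $n$. ∎

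*Proof of Lemma 5.* Let $\mathbf k$ be admissible. Suppose that for some $i\ge1$ no level lies in $\{i,i+1,i+2\}$, while some finite levels exceed $i+2$. Call these levels *remote*.

The logarithm of each row value is the sum of a *head*, involving $\omega_1,\dots,\omega_i$, and a *tail*, involving the $\omega_l$ with $l\ge i+4$. Rows are eventually ordered lexicographically by their coefficients. Consider two operations.

- *Decrease every remote level by one.* This preserves the order of the rows. A slack with nonzero head keeps its order of magnitude and meets every requirement of a remote index. A slack with zero head shifts together with the remote requirements, and meets no other requirement before or after. So admissibility is preserved.
- *Replace every remote level by $\infty$.* This replaces $\log M_{\mathbf k}$ and all slacks by their heads. It also preserves admissibility.

If the tail of $\log M_{\mathbf k}$ is eventually positive, the first operation increases $M_{\mathbf k}$. Otherwise the second does not decrease it. Both reduce the sum of the finite levels. Repeating, we reach an assignment with no such gap, and its finite levels are at most $3m$. There are finitely many of these assignments, and their functions $M_{\mathbf k}$ are eventually totally ordered. ∎

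*Proof of Lemma 6.* Take a $J$-system $\mathcal A$ and an admissible assignment with $M_{\mathbf k}=M$. Put $t_j=\omega_{k_j}/n$. For $j\in J$, put $y_j=\delta\omega_{k_j}$ if $k_j$ is finite, and $y_j=1$ otherwise.

At $C_0y$, an index of finite level contributes
$$\mu_jC_0\delta\,\omega_{k_j}+\mu'_j\,\omega_{k_j-1}^{C_0\delta}$$
to the sum in the exponent of a row. By admissibility, for small $\delta$ these contributions add up to at most the slack of the row. Indices of infinite level contribute $O(1)$. Hence $G_{\mathcal A}(t,C_0y)\gtrsim M(n)$, and $(cM(n),t,y)$ is $J$-free.

Let $T$ be a positive integer with $T\ge e^{y_j}$ for all $j\in J$. Choose $T$ concepts successively, with repetition allowed. At each step, forbid in coordinate $j$ the cells already used there at least $Te^{-y_j}$ times. There are at most $e^{y_j}$ of them, so freeness allows the next choice.

The empirical measure $\nu$ of the chosen concepts satisfies $\nu\{g_j\in\kappa\}\le2e^{-y_j}$ for $j\in J$. On its support, $nv_j\le y_j/\delta$ for $j\in J$ and $nv_j\le1$ otherwise. So $\nu$ is $cn$-spread. This gives $\Lambda(cn)\gtrsim M(n)\asymp M(cn)$. ∎

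*Proof of Lemma 7.* Let $\nu$ be $n$-spread on $U_s$, and let $K$ be a large constant. By Lemma 1(a), for large $n$,
$$\nu\{\max\nolimits_jnv_j>K\omega_1\}\le m(2n)^Ce^{1-cK\omega_1}\le\tfrac12 .$$

Give levels to each remaining $u$. Put $k_j=k$ if $K\omega_{k+1}<nv_j(u)\le K\omega_k$ with $1\le k<r$, and $k_j=\infty$ if $nv_j(u)\le K\omega_r$. Some vector $\mathbf k$ has probability at least $r^{-m}/2$. Let $J$ be its set of indices of finite level.

Among the concepts with these levels, each cell in coordinate $j\in J$ has $\nu$-mass at most $\exp(1-cK\omega_{k_j+1})$. Sets meeting at most $\exp(cK\omega_{k_j+1}/2)$ cells therefore capture total mass $o(1)$. So $(s,t,C_0y)$ is $J$-free, where
$$t_j=K\omega_{\min\{k_j,r\}}/n,\qquad y_j=K'\omega_{k_j+1},\qquad K'=\frac{cK}{2C_0}.$$
By Proposition 2, there is a $J$-system each of whose rows satisfies
$$s\lesssim\omega_r^C\,M_{\mathbf k}\exp\Big(\text{slack}-\sum_{j\in J}\big(\mu_jK'\omega_{k_j+1}+\mu_j'\omega_{k_j}^{K'}\big)\Big).\tag{9}$$
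For fixed $r$ there are finitely many systems and level vectors, so the asymptotic comparisons below are uniform.

If $\mathbf k$ is admissible, the row of slack zero gives $s\lesssim\omega_r^CM$.

Otherwise let $i$ be the smallest level of a blocked index $j$. A row witnessing the blocking has either $\mu_j>0$ and slack at most $C\omega_{i+1}$, or $\mu'_j>0$ and slack at most $C\omega_i$. Here $C$ does not depend on $K$. In both cases (9) gives
$$s\lesssim\omega_r^C\,M_{\mathbf k}\,\omega_i^{-K''},$$
where $K''$ is as large as we wish if $K$ is large.

Let $\mathbf k'$ be obtained by replacing all levels at least $i$ by $\infty$. Then $M_{\mathbf k}\le\omega_i^CM_{\mathbf k'}$, and each slack changes by $O(\omega_{i+1})$. The indices of level below $i$ were not blocked, and they remain so. Thus $\mathbf k'$ is admissible, and $s\lesssim\omega_r^CM_{\mathbf k'}\le\omega_r^CM$. ∎

*Proof of Lemma 8.* For $J\subseteq[m]$, let $Z^J_{s,n}$ be the set of tuples $(g_j(u))_{j\in J}$ over all $u\in U_s$ with $\{j:nv_j(u)\ge1\}=J$. Apply Lemma 10 to these families in setting (E), with $A=1$. Let $\mathcal W$ and $A^*$ serve for all $J$.

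Let $\Psi(s,n)$ be the statement that every $Z^J_{s,n}$ is hit by a tuple from $\mathcal W$ whose entries pass the $A^*$-test for the gauge $\max\{1,nv\}$. This statement is definable in $\mathbb R_{\exp}$.

If $W$ is an $n$-cover of $U_s$, then $(W,\dots,W)$ is a $1$-small hitting tuple of each $Z^J_{s,n}$. So $\Psi(s,n)$ holds.

Conversely, suppose $\Psi(s,n)$ holds. Let $W$ be the union of all entries of the tuples, intersected with $\{nv\ge1\}$. It contains a frame of every $u\in U_s$ and satisfies $N(W\cap\{nv\le x\})\le e^{Cx}$ for $x\ge1$. So it is a $Cn$-cover.

By Lemma 4, the function $\Phi(n)=\inf\{s>0:\Psi(s,n)\}$ has the required properties. ∎
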